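# Sharp Bounds on the Number of Interior Points for Bisection Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisection projection repairs an infeasible neural network (NN) prediction by searching the segments that join it to $m$ stored interior points (IPs). How large $m$ must be for a given optimality loss was left open. We settle this question for convex sets in $\mathbb R^n$, determining the loss up to absolute constants. Our upper bounds also cover non-convex sets with a visible convex core.

Let $N=\lceil n/\log(2m)\rceil$. For every convex body and **every** error distribution, we construct $m$ IPs whose expected projection distance is at most a constant times the expected displacement of an $N$-step random walk made of prediction errors. In the norm determined by the body, the best possible guarantee on error amplification has order $N$ for arbitrary errors, and order $\min\{n^{1/4},\sqrt N\}$ for Gaussian errors. Thus one IP achieves $O(n^{1/4})$ for every Gaussian covariance, while on some semidefinite constraint sets $\exp(\sqrt n)$ IPs do no better. We also obtain the sharp bound for adversarial Euclidean errors when $n^2\le m\le 2^{n/20}$.

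## 1 Introduction

NNs can predict solutions of constrained optimization problems much faster than iterative solvers can compute them, but the predictions need not be feasible. *Bisection Projection* (BP) (Ano) corrects them using only feasibility checks. It joins the prediction to each of $m$ IPs, bisects each segment, and keeps the best feasible point found. The number of checks is proportional to $m$, so the trade-off between $m$ and accuracy determines what the method can deliver.

This trade-off has not been understood. For IPs chosen without knowing the optimum, the bound stated in (Ano) on the projection distance is $\epsilon+O(m^{-1/(n-1)})$, where $\epsilon$ is the prediction error. That bound needs exponentially many IPs and does not vanish with $\epsilon$. Yet one or two IPs work well in the experiments of (Ano), which lists lower bounds on $m$ as its first open problem.

Our contributions are as follows.

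▷ In Sec. 4, we give a way to sample IPs. We shift the constraint set by a random signed sum of prediction errors and sample from the overlap of the two opposite shifts. A parallelogram inequality bounds the chance that such an IP repairs a new error well.

▷ In Sec. 5.1–5.3, we prove the random-walk bound for all error distributions. We then treat Gaussian and adversarial errors. For Gaussian errors, any $m$ IPs can be merged into one, at the cost of a constant factor and an additive $O(\sqrt{\log 2m})$ in amplification.

▷ In Sec. 5.4, we prove matching lower bounds that hold for every placement of the IPs.

To our knowledge, these are the first matching bounds on the number of IPs. They also give the exact order, $n^{1/4}$, of a comparison between a convex body and its difference body considered by Rudelson (Rud00b). The proofs are in Appendix A.

## 2 Related Work

**Feasibility of NN solutions.** Existing approaches include gradient corrections (DRK21), homeomorphic projection (LCL23), and radial maps from one IP (THH23). BP (Ano) uses several IPs and selects them by an eccentricity criterion. We keep its run-time procedure and change how the IPs are chosen and analyzed.

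**Radial projection from one point.** The loss of one IP is controlled by the ratio of diameter to inradius. This fact underlies radial and gauge methods in optimization (Ren16; Mha22). Steinhagen's inequality (Ste22) says that the inradius is at least a constant times the minimal width divided by $\sqrt n$. Theorem 3 is a version of that inequality with $m$ centers.

**Coverings.** Volume arguments in the style of (RS57; RZ97) give amplification $O(N)$ once $m$ is polynomial in $n$. They use only the size of an error. Theorem 1 also exploits cancellation between independent errors.

**Gaussian means of non-symmetric bodies.** The $MM^*$ problem asks for a center and a Gaussian covariance that fit a given convex body. Successive bounds were $O(\sqrt n)$ (BLPS99), $n^{1/3}$ up to logarithms (Rud00b), and polylogarithmic (BK25; Biz26; PP26). Those results choose the covariance. Here the predictor imposes it, and we show that a polynomial loss is then unavoidable.

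**Table 1.** Orders of the projection distance. $D$ is the diameter, $\omega$ the minimal width, and $S_k$ the expected displacement of a $k$-step error walk. Adversarial rows use the Euclidean norm, and the others use the intrinsic norm of Sec. 3.

| Work | Errors | IPs | Bound |
|---|---|---|---|
| (Ano) | adversarial | $m$ | $\epsilon+m^{-1/(n-1)}$ |
| Radial projection with (Ste22) | adversarial | 1 | $\sqrt n\,\epsilon D/\omega$ |
| (BK25; Biz26; PP26) | Gaussian, fitted covariance | 1 | $\mathrm{polylog}(n)\,S_1$ |
| **Theorem 1** | any distribution | $m$ | $S_N$ |
| **Theorem 2** | Gaussian, any covariance | $m$ | $\min\{n^{1/4},\sqrt N\}\,S_1$ |
| **Theorem 3** | adversarial | $m\ge n^2$ | $\sqrt N\,\epsilon D/\omega$ |

**Borrowed techniques.** Overlaps of a body with its translates appear in (RS57; Rud00a), and our local norms are those of Macbeath regions (Mac52). Exponential measures on convex sets are used as in (KV06). Telescoping a convex function along a martingale is classical (Pis75). The Gaussian argument adapts the chord averaging of (Rud00a) and uses small-ball probabilities in the spirit of (KL93).

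## 3 Setting and Open Issue

Consider minimizing $f(x,\theta)$ over $x\in\mathcal C_\theta\subset\mathbb R^n$. Our results apply to each constraint set separately, so we write $\mathcal C$ for it and $D$ for its Euclidean diameter. The NN predicts $\tilde x=x^*+e$, where $x^*\in\mathcal C$ is the optimum. Both $x^*$ and the error $e$ may be random, and they may be dependent.

The IPs $X=\{a_1,\dots,a_m\}$ may depend on $\mathcal C$ and on the law of $e$, but not on the realized $x^*$ or $e$. This is the *objective-agnostic* setting.

**Assumption 1.** The compact set $\mathcal C$ contains a fixed convex body $K$, called the core, such that $\operatorname{conv}(K\cup\{x^*\})\subseteq\mathcal C$.

A convex body is a compact convex set with non-empty interior. For convex constraints we take $K=\mathcal C$. For a sample-based chance constraint with convex scenarios, we may take the set satisfying all scenarios, provided it has an interior. Theorem 3 allows several cores.

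**Bisection.** Given an IP $a$ and an infeasible $\tilde x$, bisection maintains an interval of values $\alpha\in[0,1]$. The point $a+\alpha(\tilde x-a)$ is feasible at the lower end and infeasible at the upper end. We denote the limiting point by $\mathrm{BP}(\tilde x,a)\in\mathcal C$. A feasible $\tilde x$ is returned unchanged, with $\alpha=1$. Stopping at the lower end after $T$ steps preserves feasibility and changes $\alpha$ by at most $2^{-T}$.

**Loss.** We write $|v|$ for the Euclidean norm. The *intrinsic norm* has unit ball $K-K$:
$$\|v\|=\min\{t\ge0: v\in t(K-K)\}=\max_{u\ne0}\frac{|\langle u,v\rangle|}{\max_{x\in K}\langle u,x\rangle-\min_{x\in K}\langle u,x\rangle}.$$
It is the largest change that $v$ causes in a linear objective, relative to the range of that objective on $K$. The projection distances in the two norms are
$$\Delta=\min_j\|\tilde x-\mathrm{BP}(\tilde x,a_j)\|,\qquad \Delta_2=\min_j|\tilde x-\mathrm{BP}(\tilde x,a_j)|.$$
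When $\mathcal C=K$, the relative optimality gap of every linear objective is at most $\|e\|+\Delta$. We call $\mathbb E\Delta/\mathbb E\|e\|$ the *amplification*. Exact projection in the intrinsic norm has amplification at most one.

**Open issue.** What amplification can $m$ IPs guarantee in dimension $n$?

Throughout, $C$ and $c$ denote positive absolute constants, $\log$ is the natural logarithm, and
$$N=\lceil n/\log(2m)\rceil .$$

## 4 The Random-Walk Framework

### 4.1 Local Norms of Interior Points

**Definition 4.1.** For $a\in K$, let $\|v\|_a=\inf\{t>0:\pm v\in t(K-a)\}$. Define
$$R_m=\inf_{a_1,\dots,a_m\in\operatorname{int}K}\ \mathbb E\min_j\|e\|_{a_j}.$$

For interior $a$ the function $\|\cdot\|_a$ is a norm. For boundary $a$ it may take infinite values. Since $K-\frac{a+b}2\supseteq\frac12(K-a)$, averaging two points costs at most a factor of two:
$$\|v\|_{(a+b)/2}\le2\min\{\|v\|_a,\|v\|_b\}.\tag{1}$$

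**Proposition 4.1.** *Under Assumption 1, let $a_1,\dots,a_m\in\operatorname{int}K$, and let $\hat x$ be the bisection output with the largest $\alpha$. In every norm, the distance from $\tilde x$ to $\hat x$ is at most $\min_j\|e\|_{a_j}$ times the diameter of $\mathcal C$. In particular,*
$$\Delta_2\le D\min_j\|e\|_{a_j},\qquad\text{and}\qquad \Delta\le\min_j\|e\|_{a_j}\ \text{ if }\mathcal C=K.$$

The bound does not involve $x^*$, and it holds whichever boundary crossing bisection finds. It therefore suffices to bound $R_m$.

### 4.2 Sampling Interior Points from Overlaps

To handle errors of any size, we work in the cone over $K$,
$$Q=\{(tx,t):x\in K,\ t\ge0\}\subset\mathbb R^{n+1}.$$
Let $h(y)$ be the last coordinate of $y$, and identify $w\in\mathbb R^n$ with $(w,0)$. For a parameter $\beta>0$, define
$$Q_w=\{y:y+w\in Q,\ y-w\in Q\},\qquad Z(w)=\int_{Q_w}\exp(-\beta h(y))\,dy,\qquad \phi(w)=\log\frac{Z(0)}{Z(w)}.$$
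Let $\pi_w$ be the probability measure on $Q_w$ with density $\exp(-\beta h)/Z(w)$.

**Proposition 4.2 (Parallelogram inequality).** *We have $0\le\phi(w)\le2\beta\|w\|$. The second difference*
$$\delta(w,v)=\tfrac12\phi(w+v)+\tfrac12\phi(w-v)-\phi(w)$$
*is non-negative, and for every $\lambda\ge1$,*
$$\pi_w(Q_{v/\lambda})\ge\exp(-\delta(w,v)/\lambda).\tag{2}$$

A point of $Q_{v/\lambda}$ has room to move along $\pm v$. So we want an offset $w$ at which $\delta(w,e)$ is small on average. Along a random walk with steps $\pm e$, these second differences telescope, and a random stopping point provides such an offset.

**Definition 4.2.** Let $e_1,e_2,\dots$ be independent copies of $e$, and let $\eta_1,\eta_2,\dots$ be independent uniform signs, independent of the errors. Put
$$W_k=\sum_{i=1}^k\eta_ie_i,\qquad S_k=\mathbb E\|W_k\|.$$

Thus $S_1=\mathbb E\|e\|$ and $S_k\le kS_1$. By Jensen's inequality, $S_k$ is non-decreasing.

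> **Algorithm 1: Sampling $m$ IPs.**
> 1. Set $\beta=n/S_N$.
> 2. Draw $J$ uniformly from $\{0,\dots,N-1\}$ and set $w=W_J$.
> 3. Draw $y_1,\dots,y_m$ independently from $\pi_w$.
> 4. Write $y_j=h(y_j)\,(a_j,1)$ and return $a_1,\dots,a_m$.

Step 3 samples a log-concave distribution. Membership in its support takes two membership checks for $K$.

## 5 Performance Analysis

### 5.1 Arbitrary Error Distributions

**Theorem 1.** *For every convex body $K\subset\mathbb R^n$, every integrable random vector $e$, and every $m\ge1$, there are $a_1,\dots,a_m\in\operatorname{int}K$ with*
$$\mathbb E\min_j\|e\|_{a_j}\le C\,S_N .$$
*If $4\le m\le4^n$ and $S_N>0$, Algorithm 1 returns such points with probability at least $1/4$.*

Under Assumption 1 these IPs give $\mathbb E\Delta_2\le CDS_N$. If $\mathcal C=K$, they give $\mathbb E\Delta\le CS_N$.

The theorem requires no smoothness or conditioning of $K$. The errors may be biased, sparse or heavy-tailed. The amplification is always $O(N)$, and it improves to $O(N^{1/p})$ whenever $S_k=O(k^{1/p}S_1)$.

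### 5.2 Gaussian Errors

**Theorem 2.** *Let $K\subset\mathbb R^n$ be a convex body, and let $e$ be a centered Gaussian vector with any covariance. For all $m\ge1$:*

*(i) $R_1\le4R_m+8\sqrt{\log(2m)}\,S_1$.*

*(ii) $R_m\le C\min\{n^{1/4},\sqrt N\}\,S_1$.*

*(iii) If $K$ is defined by $q$ linear, convex quadratic or second-order cone constraints, then $R_1\le C\sqrt{\log(2q)}\,S_1$.*

Applied directly to one IP, Theorem 1 gives only $\sqrt n$. To reach $n^{1/4}$, we first construct about $\exp(\sqrt n)$ IPs and then merge them using (i).

### 5.3 Adversarial Errors

We now use the error model of (Ano), in which only $|e|\le\epsilon$ is known. A convex body $K$ has minimal width at least $\omega$ exactly when $K-K$ contains the centered Euclidean ball of radius $\omega$.

**Theorem 3.** *Let the compact set $\mathcal C$ contain convex bodies $K_1,\dots,K_P$ of minimal width at least $\omega$. Suppose every $x\in\mathcal C$ satisfies $\operatorname{conv}(K_i\cup\{x\})\subseteq\mathcal C$ for some $i$. If $m\ge n^2$, one can choose $m$ IPs in each $K_i$ so that, for all $x^*\in\mathcal C$ and all $e$,*
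$$\Delta_2\le C\sqrt N\,\frac D\omega\,|e|.$$

The hypothesis covers finite unions of convex bodies, including disconnected ones.

### 5.4 Lower Bounds

**Theorem 4.** *Let $n\ge200$ and $1\le m\le2^{n/20}$. In each case below there is a convex body $\mathcal C=K\subset\mathbb R^n$ for which the bound holds for **every** choice of $m$ IPs.*

*(i) For each $p\in[1,2]$, there are independent $x^*\in\partial K$ and $e$ with*
$$\mathbb E\Delta\ge cN^{1/p}S_1\ge cS_N.$$

*(ii) There are a body $K$ defined by a linear matrix inequality, a random $x^*\in\partial K$, and an independent centered Gaussian $e$ with*
$$\mathbb E\Delta\ge c\min\{n^{1/4},\sqrt N\}\,S_1.$$

*(iii) Given $D\ge3\omega>0$ and $0<\epsilon\le\omega/\sqrt n$, there is $K$ of diameter at most $D$ and minimal width at least $\omega$ such that some $x^*\in K$ and $|e|=\epsilon$ give*
$$\Delta_2\ge c\sqrt N\,\epsilon D/\omega.$$

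*In (i) and (ii) the distributions are fixed before the IPs are chosen, and $S_1>0$ can be arbitrarily small.*

### 5.5 Discussions

**Number of required IPs.** To guarantee amplification $\Lambda$ on all convex bodies in $\mathbb R^n$, the necessary and sufficient number of IPs is:

- $\exp(\Theta(n/\Lambda))$ for arbitrary errors, when $C\le\Lambda\le cn$;
- $\exp(\Theta(n/\Lambda^2))$ for Gaussian errors, when $C\le\Lambda\le cn^{1/4}$;
- one for Gaussian errors, when $\Lambda\ge Cn^{1/4}$.

In the Gaussian case, improving the guarantee by a constant factor therefore raises the required number from one to $\exp(\Omega(\sqrt n))$.

**Why few IPs can suffice.** Theorem 2(iii) applies to the convex benchmarks of (Ano). It also applies to the core of the chance-constrained benchmark when that core has an interior. Under a Gaussian error model, this is consistent with the modest gains reported there from adding IPs.

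**A convex training loss.** For $v\neq0$, the function $a\mapsto\|v\|_a$ is the reciprocal of the positive concave function $\max\{s:a\pm sv\in K\}$ on $\operatorname{int}K$. It is therefore convex. An IP that approaches $R_1$ can be sought by stochastic convex minimization, without constructing exponentially many points.

**Log-concave errors.** By (BK25, Corollary 1.6), for $n\ge2$ the mean of any norm of a centered log-concave vector is within a factor $C\log n$ of its mean under the Gaussian with the same covariance. Theorem 2 thus gives $R_1\le Cn^{1/4}(\log n)^2S_1$ for all such errors.

**A geometric consequence.** Let $M(L)$ be the mean over the unit sphere of the gauge of a convex body $L$ with $0\in\operatorname{int}L$. Rudelson (Rud00b, Sec. 3) approached the $MM^*$ problem by comparing $M(K-K)$ with the minimum of $M(K-a)$ over all centers. Our results determine this comparison over all positions of $K$.

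**Corollary 5.1.** *With the supremum taken over convex bodies in $\mathbb R^n$,*
$$c\,n^{1/4}\le\sup_K\ \inf_{a\in\operatorname{int}K}\frac{M(K-a)}{M(K-K)}\le C\,n^{1/4}.$$

## 6 Conclusion and Limitation

The loss of BP with $m$ well-chosen IPs is controlled by a random walk of about $n/\log(2m)$ prediction errors. This principle yields matching upper and lower bounds for arbitrary, Gaussian and adversarial errors.

The results have three limitations. (i) The upper bounds need a visible convex core, which we have not established for AC optimal power flow. (ii) We construct IPs for each constraint set, and we do not bound the size or training time of a network that predicts them from $\theta$. (iii) For adversarial errors and $m<n^2$, the one-IP bound from Steinhagen's inequality matches Theorem 4(iii) only up to $O(\sqrt{\log 2m})$.

# Appendices

## A Proofs for Main Results

We use four standard facts; see, for example, (AGM15).

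- **Prékopa–Leindler.** A measure $\mu$ with log-concave density satisfies $\mu((1-s)A+sB)\ge\mu(A)^{1-s}\mu(B)^s$ for convex sets $A,B$ and $s\in[0,1]$.
- **Gaussian concentration.** If $F$ is $L$-Lipschitz and $G$ is standard Gaussian, then $\mathbb E\exp(s(F(G)-\mathbb EF(G)))\le\exp(s^2L^2/2)$ for all real $s$.
- **Centroid.** The centroid $z$ of $K$ satisfies $-(K-z)\subseteq n(K-z)$. Hence $\|v\|_z\le(n+1)\|v\|$.
- **Nets.** The unit sphere of $\mathbb R^n$ has a $\rho$-net of size at most $(1+2/\rho)^n$.

### A.1 Proof for Proposition 4.1

Assume $\tilde x$ is infeasible, so $e\ne0$. Let $a$ attain $t=\min_j\|e\|_{a_j}>0$. Then $a+e/t\in K$, and
$$a+\frac{\tilde x-a}{1+t}=\frac{x^*+t(a+e/t)}{1+t}\in\operatorname{conv}(K\cup\{x^*\}).$$
The segment from $a$ to this point is feasible. So the upper end of the bisection interval for $a$ always exceeds $1/(1+t)$.

The selected output $\hat x=a'+\alpha(\tilde x-a')$ therefore has $\alpha\ge1/(1+t)$. Now
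$$\tilde x-\hat x=\frac{1-\alpha}{\alpha}(\hat x-a'),$$
where $(1-\alpha)/\alpha\le t$ and $\hat x,a'\in\mathcal C$. This proves the bound in every norm. The intrinsic diameter of $K$ is one. ∎

### A.2 Proof for Proposition 4.2

The sets $Q_w$ are closed and convex. Convexity of $Q$ gives
$$Q_w=Q_{-w}\subseteq Q_0=Q,\qquad (1-s)Q_w+sQ_v\subseteq Q_{(1-s)w+sv}\quad(0\le s\le1).\tag{3}$$

Write $w=\|w\|(x-x')$ with $x,x'\in K$, and put $y_w=\|w\|(x+x',2)$. Then $y_w+w=2\|w\|(x,1)$ and $y_w-w=2\|w\|(x',1)$. Therefore
$$y_w+Q\subseteq Q_w,\qquad h(y_w)=2\|w\|.\tag{4}$$
Since $0<Z(0)<\infty$, we obtain $\exp(-2\beta\|w\|)Z(0)\le Z(w)\le Z(0)$. This is the bound on $\phi$.

Apply (3) once as written, and once using $Q_{w-v}=Q_{v-w}$. Together these give
$$\tfrac12Q_{w+v}+\tfrac12Q_{w-v}\subseteq Q_w\cap Q_v .$$
Prékopa–Leindler for the measure $\exp(-\beta h(y))\,dy$ yields
$$\pi_w(Q_v)\ge\frac{\sqrt{Z(w+v)Z(w-v)}}{Z(w)}=\exp(-\delta(w,v)).$$
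In particular, $\delta\ge0$.

Finally, $Q_{v/\lambda}\supseteq\frac1\lambda Q_v+(1-\frac1\lambda)Q_0$ and $\pi_w(Q_0)=1$. Prékopa–Leindler for $\pi_w$ gives (2). ∎

### A.3 Proof for Theorem 1

If $S_N=0$, then $e=0$ almost surely and the claim is trivial. Assume $S_N>0$ and, for now, $4\le m\le4^n$. We analyze Algorithm 1.

**Step 1: the offset.** Let $\bar\delta(w)=\mathbb E_e\,\delta(w,e)\ge0$. Averaging over $\eta_{i+1}$ and $e_{i+1}$ gives
$$\mathbb E\bar\delta(W_i)=\mathbb E\phi(W_{i+1})-\mathbb E\phi(W_i).$$
All terms are finite by Proposition 4.2. Summing over $0\le i<N$ and using $\phi(0)=0$,
$$\mathbb E\bar\delta(W_J)=\frac{\mathbb E\phi(W_N)}N\le\frac{2\beta S_N}N=\frac{2n}N\le2\log(2m).$$
Also $\mathbb E\|W_J\|\le S_N$. By Markov's inequality, with probability at least $1/2$ the offset satisfies
$$\bar\delta(w)\le8\log(2m),\qquad\|w\|\le4S_N.\tag{5}$$
Fix such a $w$. Almost surely every $y_j$ lies in $\operatorname{int}Q$, so every $a_j$ lies in $\operatorname{int}K$.

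**Step 2: the heights.** The map $y\mapsto(y+y_w)/2$ sends $Q_w$ into itself. A change of variables and (4) give
$$Z(w)\ge2^{-(n+1)}\exp(-\beta\|w\|)\int_{Q_w}\exp(-\beta h(y)/2)\,dy.$$
Equivalently, $\mathbb E_{\pi_w}\exp(\beta h/2)\le2^{n+1}\exp(\beta\|w\|)$.

Let $H=\max_jh(y_j)$. Markov's inequality and a union bound show that, for $s\ge0$,
$$\Pr\Big[H>2\|w\|+\tfrac2\beta\big((n+1)\log2+\log m+s\big)\Big]\le\exp(-s).$$
Using (5), $\beta=n/S_N$ and $m\le4^n$, we conclude that
$$(\mathbb EH^2)^{1/2}\le CS_N.\tag{6}$$

**Step 3: one fixed error.** Fix $v\in\mathbb R^n$, and let $\lambda_j$ be the least $\lambda\ge1$ with $y_j\in Q_{v/\lambda}$. Then $h(y_j)a_j\pm v/\lambda_j\in h(y_j)K$, so $\|v\|_{a_j}\le\lambda_jh(y_j)$. With $\lambda_*=\min_j\lambda_j$, this gives
$$\min_j\|v\|_{a_j}\le\lambda_*H.\tag{7}$$

Let $\Xi$ be the maximum of $m$ independent standard exponential variables. By (2), for $\lambda\ge1$,
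$$\Pr[\lambda_*>\lambda]\le\big(1-\exp(-\delta(w,v)/\lambda)\big)^m=\Pr[\delta(w,v)/\Xi>\lambda].$$
So $\lambda_*$ is stochastically dominated by $1+\delta(w,v)/\Xi$.

For $0<s\le\frac12\log m$, the assumption $m\ge4$ gives
$$\Pr[\Xi<s]\le s^3(1-m^{-1/2})^{m-3}\le s^3\exp(-\sqrt m/4).$$
Consequently,
$$\mathbb E\,\Xi^{-2}=\int_0^\infty2s^{-3}\Pr[\Xi<s]\,ds\le(\log m)\exp(-\sqrt m/4)+\frac4{(\log m)^2}\le\frac C{(\log m)^2}.$$
By (6), (7) and Cauchy–Schwarz,
$$\mathbb E_{y_1,\dots,y_m}\min_j\|v\|_{a_j}\le CS_N\Big(1+\frac{\delta(w,v)}{\log m}\Big).$$

**Step 4: averaging.** Take $v=e$, independent of the algorithm, and apply (5). This yields
$$\mathbb E_{y_1,\dots,y_m}\mathbb E_e\min_j\|e\|_{a_j}\le CS_N.$$
With conditional probability at least $1/2$, the inner expectation is at most $2CS_N$. The overall success probability is at least $1/4$.

**Other values of $m$.** If $m>4^n$, use $4^n$ points, since both counts give $N=1$. If $m<4$, construct four points and take their average. By (1) this costs a factor of four. The walk length for four points is at most $N$, and $S_k$ is non-decreasing, so the bound follows. ∎

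### A.4 Proof for Theorem 2

Write $e=AG$ with $G$ standard Gaussian, and assume $S_1>0$.

**An auxiliary center.** Choose $y_w$ in (4) as a Borel function of $w$. For example, take the lexicographically first admissible pair $(x,x')$. The vector $y_e$ is integrable and has mean height $2S_1$. Hence $\mathbb Ey_e=2S_1(b,1)$ for some $b\in K$.

For a unit vector $u$, we have $y_e+\operatorname{sign}(\langle G,u\rangle)\,e\in Q$. Taking expectations gives $2S_1b+\sqrt{2/\pi}\,Au\in2S_1K$. The same holds for $-u$. By homogeneity,
$$\|Au\|_b\le\sqrt{2\pi}\,S_1|u|\qquad\text{for all }u.\tag{8}$$

**(i)** Take any IPs $a_1,\dots,a_m$, and put $R=\mathbb E\min_j\|e\|_{a_j}$. By Markov's inequality and a union bound, there is $j$ such that the closed set $U=\{g:\|Ag\|_{a_j}\le2R\}$ has Gaussian measure at least $1/(2m)$.

The function $F(g)=\operatorname{dist}(g,U)$ is 1-Lipschitz. Concentration gives
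$$\frac1{2m}\le\Pr[F(G)=0]\le\exp\big(-(\mathbb EF(G))^2/2\big),$$
so $\mathbb EF(G)\le\sqrt{2\log(2m)}$.

Let $a=(a_j+b)/2\in\operatorname{int}K$. Split $G$ into its nearest point in $U$ and a remainder of length $F(G)$. By (1) and (8),
$$\|AG\|_a\le4R+2\sqrt{2\pi}\,S_1F(G).$$
Take expectations, use $4\sqrt\pi<8$, and take the infimum over the IPs.

**(ii)** For Gaussian errors $S_N=\sqrt N\,S_1$, so Theorem 1 gives $R_m\le C\sqrt N\,S_1$. For $m_0=\lceil\exp(\sqrt n)\rceil$, both $R_{m_0}/S_1$ and $\sqrt{\log(2m_0)}$ are at most $Cn^{1/4}$. Part (i) then gives $R_m\le R_1\le Cn^{1/4}S_1$.

**(iii)** Each constraint can be written as $L_i(x)\in\mathbb L_i$, where $L_i$ is affine and $\mathbb L_i=\{(t,z):|z|\le t\}$ is a Lorentz cone. Extend $L_i$ to the linear map with $\hat L_i(tx,t)=tL_i(x)$. It sends $Q$ into $\mathbb L_i$.

Fix $i$, and put
$$Y=\hat L_i(y_e),\qquad V=\hat L_i(e,0),\qquad \bar Y=\mathbb EY=2S_1L_i(b).$$
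Then $Y\pm V\in\mathbb L_i$. Define $\nu_i(G)=\inf\{s>0:s\bar Y\pm V\in\mathbb L_i\}$. We claim that $\mathbb E\nu_i\le2$.

*Suppose $\bar Y$ is interior.* Apply a linear automorphism of the cone that takes $\bar Y$ to $(1,0)$. In these coordinates write $Y=(Y_0,Y')$ and $V=(V_0,V')$. Then $\nu_i=|V_0|+|V'|$. We have $|V_0|\le Y_0$, and
$$2|V'|\le|Y'+V'|+|Y'-V'|\le2Y_0.$$
Since $\mathbb EY_0=1$, the claim follows.

*Suppose $\bar Y$ is on the boundary.* Then $Y\pm V$ almost surely lie in the face $\mathbb R_+\bar Y$. If $\bar Y=0$, then $\nu_i=0$. Otherwise $Y=\zeta\bar Y$ with $\mathbb E\zeta=1$, and $\nu_i\le\zeta$. This proves the claim.

Each $\nu_i$ is a seminorm in $G$. It is finite everywhere, because it is finite on a subspace of full measure. The Lipschitz constant of a seminorm is at most $\sqrt{\pi/2}$ times its Gaussian mean. Concentration therefore gives
$$\mathbb E\max_i\nu_i\le2+2\sqrt{\pi\log q}.$$
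For $s>\max_i\nu_i$, the points $b\pm e/(2S_1s)$ satisfy every constraint. Thus $\|e\|_b\le2S_1\max_i\nu_i$. Average $b$ with any interior point and apply (1). ∎

### A.5 Proof for Theorem 3

By Proposition 4.1, it suffices to find, in each body $K$ of minimal width at least $\omega$, at most $m$ IPs such that
$$\min_j\|v\|_{a_j}\le C\sqrt N/\omega\qquad\text{whenever }|v|=1.\tag{9}$$
Since $\|v\|\le|v|/\omega$, the centroid $z$ satisfies $\|v\|_z\le(n+1)|v|/\omega$. This proves (9) for $n<64$, so assume $n\ge64$.

Take a $1/(n+1)$-net of the unit sphere with at most $(2n+3)^n$ points. Put $m'=\lfloor m^{1/4}\rfloor$ and $N'=\lceil n/\log(2m')\rceil\le8N$. Every error distribution on the unit sphere satisfies
$$S_{N'}\le\frac{(\mathbb E|W_{N'}|^2)^{1/2}}\omega=\frac{\sqrt{N'}}\omega .$$

Apply Theorem 1 with $m'$ IPs to the uniform distribution on the net. By Markov's inequality, at least half of the net points $u$ have $\|u\|_a\le C\sqrt N/\omega$ for one of these IPs $a$. Remove those points and repeat on the remainder.

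The process ends within $1+n\log_2(2n+3)\le n^{3/2}\le m^{3/4}$ rounds, so it uses at most $m$ IPs.

Replace each IP $a$ by $(a+z)/2$. Given a unit vector $v$, take a nearest net point $u$ and the IP $a$ that served it. By (1),
$$\|v\|_{(a+z)/2}\le2\|u\|_a+2\|v-u\|_z\le\frac{2C\sqrt N+2}\omega .$$
This proves (9). ∎

### A.6 Proof for Theorem 4

**A common reduction.** Let $K_0$ be a convex body of dimension $n_0\le n/2$ with $0\in\partial K_0$. Let $B$ be the Euclidean unit ball of dimension $n-n_0$. Set
$$K=K_0\times B,\qquad x^*=(0,\xi),\qquad e=(e_0,0),$$
where $\xi$ is uniform in $B$ and independent of $e_0$. Suppose some $0<\tau\le1/2$ satisfies
$$\Pr[(1-\tau)e_0+\tau a\in K_0]\le\frac1{4m}\qquad\text{for every }a\in K_0.\tag{10}$$

Fix any $m$ IPs $(a_j,b_j)$. Comparing volumes gives $\Pr[|\xi-b_j|\le1/2]\le2^{-n/2}\le1/(4m)$. So with probability at least $1/2$, every $j$ satisfies both
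$$(1-\tau)e_0+\tau a_j\notin K_0\qquad\text{and}\qquad|\xi-b_j|>1/2.$$

On this event, convexity forces every bisection to end with $\alpha<1-\tau$. The ball component of every correction then has Euclidean length at least $\tau/2$, so the correction has intrinsic norm at least $\tau/4$. Hence
$$\mathbb E\Delta\ge\tau/8.\tag{11}$$
In the examples below, the scale $\sigma>0$ is any number small enough that $\tau\le1/2$.

**(i)** Let $n_0=\lfloor n/2\rfloor$ and $k=\lceil\log_2(2m)\rceil\le n_0$. Write $|\cdot|_p$ for the $\ell_p$ norm. Take
$$K_0=\{x\ge0:|x|_p\le1\},\qquad e_0=-\sigma k^{-1/p}\mathbf 1_I,\qquad \tau=\frac\sigma2\Big(\frac{n_0}{4k}\Big)^{1/p},$$
where $I$ is a uniformly random set of $k$ coordinates.

The intrinsic norm of $K_0$ is $\max\{|v_+|_p,|v_-|_p\}\le|v|_p$, where $v_\pm$ are the positive and negative parts of $v$. Thus $S_1=\sigma$. For fixed vectors $v_i$ and $1\le p\le2$,
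$$\mathbb E\Big|\sum_i\eta_iv_i\Big|_p^p\le\sum_l\Big(\sum_iv_{il}^2\Big)^{p/2}\le\sum_i|v_i|_p^p .$$
Therefore $S_N\le N^{1/p}S_1$.

The event in (10) requires, for every $l\in I$,
$$a_l\ge\frac{\sigma k^{-1/p}}{2\tau}=\Big(\frac4{n_0}\Big)^{1/p}.$$
At most $n_0/4$ coordinates of a point $a\in K_0$ are this large. So the event has probability at most $4^{-k}\le1/(4m)$. Since $n_0/(4k)\ge cN$, inequality (11) proves (i).

**(ii)** Set
$$L=\max\{\lceil\log_2(2m)\rceil,\lceil\sqrt n\rceil\},\qquad r=\Big\lfloor\frac n{12L}\Big\rfloor,\qquad \ell=\lceil L/r\rceil,\qquad k=\ell r.$$
The assumptions on $n$ and $m$ give $L\le n/12$. It follows that $1\le r\le L$, that $r\ge n/(24L)$, and that $L\le k\le2L$.

Let $K_0$ consist of the $\ell$-tuples of positive semidefinite matrices of order $r+1$ whose traces sum to at most one. Its dimension is
$$\ell(r+1)(r+2)/2\le3kr\le6Lr\le n/2.$$
Let the $i$-th block of $e_0$ be
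$$\sigma\begin{pmatrix}0&g_i^\top\\ g_i&0\end{pmatrix},$$
where $g=(g_1,\dots,g_\ell)$ is standard Gaussian in $\mathbb R^k$. The positive and negative parts of this block each have trace $\sigma|g_i|$. Hence
$$S_1\le\sigma\sum_i\mathbb E|g_i|\le\sigma k/\sqrt r .$$

Put $\tau=\sigma k/16$, and fix $a\in K_0$ with blocks $\begin{pmatrix}t_i&z_i^\top\\ z_i&Z_i\end{pmatrix}$. By the Schur complement condition, the event in (10) implies
$$\frac{1-\tau}\tau\,\sigma g_i+z_i\in\sqrt{t_i}\,Z_i^{1/2}B_2^r\qquad\text{for every }i,\tag{12}$$
where $B_2^r$ is the unit ball of $\mathbb R^r$.

The arithmetic–geometric mean inequality gives $\prod_it_i\le\ell^{-\ell}$ and $\prod_i\det Z_i\le k^{-k}$. Also $\operatorname{vol}(B_2^r)\le(8\pi/r)^{r/2}$. So the product of the ellipsoids in (12) has volume at most
$$\ell^{-k/2}\,k^{-k/2}\,(8\pi/r)^{k/2}=(8\pi)^{k/2}k^{-k}.$$
The density of $g$ is at most $(2\pi)^{-k/2}$. Thus (12) has probability at most
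$$(2\pi)^{-k/2}\Big(\frac{2\tau}\sigma\Big)^k(8\pi)^{k/2}k^{-k}=\Big(\frac{4\tau}{\sigma k}\Big)^k=4^{-k}\le\frac1{4m}.$$
By (11), $\mathbb E\Delta\ge\sqrt r\,S_1/128$. Finally, $\sqrt r\ge\sqrt{n/(24L)}\ge c\min\{n^{1/4},\sqrt N\}$.

**(iii)** Rescale so that $\omega=1$. Use the construction in (i) with $p=2$ and $\sigma=\epsilon$. The bound $\epsilon\le1/\sqrt n$ ensures $\tau\le1/2$. Dilate $B$ and $\xi$ by $\rho=D/3\ge1$.

The set $K-K$ contains the unit ball, and $K$ has diameter at most $\sqrt{2+4\rho^2}\le D$. The event in the common reduction has positive probability. On that event, $|e|=\epsilon$ and
$$\Delta_2\ge\tau\rho/2\ge c\sqrt N\,\epsilon D.\qquad∎$$

### A.7 Proof for Corollary 5.1

The norm $\|v\|_a$ is the larger of the gauges of $v$ and $-v$ with respect to $K-a$. So for standard Gaussian $e$, the ratio $\inf_aM(K-a)/M(K-K)$ lies between $R_1/(2S_1)$ and $R_1/S_1$. Theorem 2(ii) gives the upper bound.

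For $n\ge200$, Theorem 4(ii) with $m=1$ and Proposition 4.1 give a body and a Gaussian error with $R_1\ge cn^{1/4}S_1$. Add a small independent isotropic Gaussian to this error. By Jensen's inequality $R_1$ does not decrease, while $S_1$ changes by an arbitrarily small amount. The covariance is now invertible, and a linear change of coordinates makes it the identity without changing $R_1$ or $S_1$.

For $n<200$, the lower bound follows from $K-a\subseteq K-K$. ∎
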